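# Which Copulas Arise from Finitely Dependent and Moving Aggregate Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every translation invariant copula is the law of consecutive observations of a stationary Markov process. We study the corresponding problem for time series of moving average type. An absolutely continuous, translation invariant copula of any dimension arises from a stationary $q$-dependent process, for some $q$, if and only if it satisfies an isoperimetric inequality for chains of sets. If its density is also bounded away from zero near a point of the diagonal, the process can be taken to be a moving aggregate, MAG$(q)$, whose MAG-copula is absolutely continuous but need not be a simplified vine. For arbitrary translation invariant copulas, a flow problem determines the smallest $q$ up to a universal factor and an additive term equal to the number of lags. For bivariate copulas with a positive, continuous TP2 density, the inequality involves only values of the copula. As applications, we show that the tail dependent Clayton, Gumbel and $t$ copulas arise from no finitely dependent process, and we determine which bivariate extreme-value copulas do.

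*Keywords:* Block factor, Copula-based time series, Finite dependence, Moving aggregate, Tail dependence, Total positivity

## 1. Introduction

A copula-based Markov model is specified by the copula of $p+1$ consecutive observations. The only restriction is that the first $p$ and the last $p$ variables have the same law (Darsow et al., 1992; Chen and Fan, 2006; Joe, 2014). The modeler can therefore choose the copula that is seen in the data.

Models of moving average type are specified indirectly. Joe (2014, Sect. 3.14) introduced the $q$-dependent time series

$$V_t=h(\varepsilon_t,\varepsilon_{t-1},\dots,\varepsilon_{t-q}),\qquad \varepsilon_t\overset{iid}{\sim}U(0,1). \tag{1}$$

Here $h$ is the conditional quantile function of the first variable of a $(q+1)$-variate copula $K$ whose other variables are independent. Following Pappert (2024), we call (1) a moving aggregate, or MAG$(q)$, process with MAG-copula $K$. The copula $K$ links an observation to latent innovations, and the copula of consecutive observations is an output of the model.

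Pappert and Joe (2026) compute this output for low orders. They find numerically that MAG$(1)$ processes built from standard families show little or no serial tail dependence, and they raise the possibility that other $1$-dependent constructions do better. Two general questions lie behind their findings. Which copulas can consecutive observations of a finitely dependent time series have? And does the construction (1) produce all of them?

In the Gaussian case the answers are classical. Every positive definite Toeplitz matrix is a covariance matrix of some MA$(q)$ process, and every stationary $q$-dependent Gaussian process is a moving average (for the latter, see Ibragimov and Linnik, 1971). Beyond this case we know of three related lines of work.

First, there are bounds on single dependence measures at order one (Gandolfi et al., 1989; Embrechts et al., 2016). Second, Kieffer (1980) codes stationary processes so as to obtain prescribed marginals on a finite alphabet, without requiring finite dependence. Third, finitely dependent processes need not be block factors, that is, finite-range functions of an i.i.d. sequence (Aaronson et al., 1989; Burton et al., 1993).

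The closest result belongs to the third line. Holroyd and Liggett (2016, Corollary 6) show that every non-lattice shift of finite type supports a stationary finitely dependent process; see also Chandgotia and Thorat (2026). That result prescribes the allowed patterns on a finite alphabet. We prescribe the exact law on a continuous state space, where sets of small probability create a new obstruction.

Our contributions are the following.

a) We characterize the absolutely continuous copulas that arise from finitely dependent processes. If the density is bounded away from zero near a point of the diagonal, the construction (1) produces all of them (Proposition 1).

b) For every translation invariant copula, we bound the smallest order above and below by the value of a flow problem (Proposition 2).

c) In the bivariate case we reduce the criterion to inequalities for the copula function when the density is positive, continuous and TP2 (Proposition 3). We also give criteria that decide the common parametric families (Proposition 4).

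d) Pappert and Joe (2026) take $K$ to be a simplified D-vine. This suffices for bivariate copulas that contain a component of independence, but it does not suffice in a) (Proposition 5).

Sect. 2 contains the results and examples, and Sect. 3 discusses their scope. The proofs are in Appendix A.

## 2. Copulas of consecutive observations

Let $p\ge1$ and $S=(0,1)^p$. A $(p+1)$-variate copula $C$ is *translation invariant* if its first $p$ and its last $p$ variables have the same law $\pi$. Let $\mu$ be the joint law of these two blocks on $S\times S$. For $p=1$ every copula is translation invariant, $\pi$ is Lebesgue measure and $\mu$ is the measure of $C$. We write $|A|$ for the Lebesgue measure of a set $A$.

A process $\{V_t\}_{t\in\mathbb Z}$ *realizes* $C$ if it is stationary and $(V_0,\dots,V_p)\sim C$. A stationary process is *$q$-dependent* if $\{V_t\}_{t\le0}$ and $\{V_t\}_{t>q}$ are independent, and *finitely dependent* if this holds for some $q$. Let $q^*(C)\le\infty$ be the smallest $q$ for which a $q$-dependent process realizes $C$.

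### 2.1. Characterization

**Condition 1.** There are $L\in\mathbb N$ and $M<\infty$ such that, for all Borel sets $A_0,\dots,A_L\subset S$,

$$\pi(A_0)\,\pi(A_L^c)\le M\sum_{i=1}^L\mu(A_{i-1}\times A_i^c). \tag{2}$$

**Proposition 1** (Characterization). *Let $C$ be a translation invariant $(p+1)$-variate copula.*

*a) If a $q$-dependent process realizes $C$, then Condition 1 holds with $L=q+p$ and $M=1$.*

*b) If $C$ is absolutely continuous and Condition 1 holds, then a finitely dependent process realizes $C$.*

*c) Suppose, in addition to the assumptions of b), that the density of $C$ is bounded away from zero on $I^{p+1}$ for some non-empty open interval $I$. Then, for some $q$, a MAG$(q)$ process with an absolutely continuous MAG-copula realizes $C$.*

*Proof.* See Appendix A.2.

**Remarks 1.**

a) Under the two regularity assumptions, no construction of finitely dependent time series reaches more copulas than (1), provided the order is left free.

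b) If all $A_i$ are equal, (2) says that the Markov chain with copula $C$ has positive conductance. Allowing the sets to grow asks for more. However small $A_0$ is, a fixed share of its mass must be able to reach the bulk in a bounded number of steps.

c) The diagonal assumption in part c) cannot be dropped. Split $(0,1)$ into four equal cells, and let the bivariate density be $0$ on the four diagonal squares and $4/3$ elsewhere. The two-step density of the Markov chain is bounded away from zero, so Condition 1 holds with $L=2$. The cells of a realizing MAG process would form a proper coloring of $\mathbb Z$ that is a block factor. No such coloring exists (Holroyd and Liggett, 2016, Proposition 2).

### 2.2. The smallest order

A *route* of length $L$ and load $M<\infty$ is a random sequence $(Z_0,\dots,Z_L)$ in $S$ such that the law of every step $(Z_{i-1},Z_i)$ is at most $M\mu$. Necessarily $M\ge1$. With $\inf\emptyset=\infty$, define

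$$R(C)=\inf\{LM:\ \text{some route of length }L\text{ and load }M\text{ has }(Z_0,Z_L)\sim\pi\otimes\pi\}.$$

For fixed $L$ this is a linear optimization problem, and it involves no stationarity. It is a version, with bounded path length, of the flow problem used by Sinclair (1992) to bound mixing times.

**Proposition 2** (Order). *For every translation invariant $(p+1)$-variate copula, absolutely continuous or not,*

$$R(C)-p\;\le\; q^*(C)\;\le\;224\,R(C).$$

*Proof.* See Appendix A.3.

Suppose $C=(1-\delta)C_1+\delta C_2$, with $C_1$ and $C_2$ translation invariant and $\delta\in(0,1]$. Then $R(C)\le R(C_2)/\delta$. A mixture therefore has finite order as soon as one of its components does.

**Example 1** (Frank copula). For $\theta\ge1$, the Frank density lies between two constant multiples of $\theta e^{-\theta|u-v|}$. A route with independent uniform endpoints satisfies

$$\tfrac13=E|Z_0-Z_L|\le LM\int|u-v|\,d\mu,$$

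so $R(C)$ is at least a constant multiple of $\theta$.

For an upper bound, split $(0,1)$ into $n=\lceil\theta\rceil$ equal cells and draw two cell numbers $i,j$ independently and uniformly. Given these, let $Z_0,\dots,Z_n$ be independent, with $Z_k$ uniform on cell $\lfloor i+k(j-i)/n\rfloor$. Each $Z_k$ lies in a given cell with probability at most $2/n$. Each step therefore has a density that is at most $2n$ and vanishes for $|u-v|>2/n$, so the load is bounded in $\theta$.

Hence $q^*(C)$ is of exact order $\theta$, although the minimum of the density is exponentially small.

### 2.3. Criteria for bivariate copulas

From here on $p=1$. A density $c$ is TP2 if $c(x,y)c(x',y')\ge c(x,y')c(x',y)$ for $x<x'$ and $y<y'$. For such densities it is enough to test (2) on intervals.

**Proposition 3** (TP2 copulas). *Let $C$ have a positive, continuous TP2 density on $(0,1)^2$. The following are equivalent.*

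*a) A finitely dependent process realizes $C$.*

*b) A MAG$(q)$ process with an absolutely continuous MAG-copula realizes $C$, for some $q$.*

*c) There are $L$ and $M$ such that, for all $u_0,\dots,u_L\in[0,1]$,*

$$\begin{aligned}u_0(1-u_L)&\le M\sum_{i=1}^L\{u_{i-1}-C(u_{i-1},u_i)\},\\ (1-u_0)u_L&\le M\sum_{i=1}^L\{u_i-C(u_{i-1},u_i)\}.\end{aligned} \tag{3}$$

*Proof.* See Appendix A.4.

The lower tail dependence function of $C$ is $b(x,y)=\lim_{u\to0}C(ux,uy)/u$, when the limit exists. The upper one is defined in the same way from the survival copula.

**Proposition 4** (Tails). *Let $C$ be a bivariate copula.*

*a) Suppose there are Borel sets $T_u$, $0<u<1$, with $|T_u|=u$ and*

$$\lim_{w\to\infty}\limsup_{u\to0}\ \mu(T_u\times T_{wu}^c)/u=0 .$$

*Then $q^*(C)=\infty$. The same conclusion holds if $C$ has a lower or upper tail dependence function with $b(1,\infty)=1$ or $b(\infty,1)=1$.*

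*b) If $C$ has a density $c$ with $\iint c^r<\infty$ for some $r>2$ and $\iint c^{-s}<\infty$ for some $s>0$, then $q^*(C)<\infty$.*

*c) Let $C$ be an extreme-value copula with upper tail dependence function $b$. Then $q^*(C)<\infty$ if and only if $b(1,\infty)<1$ and $b(\infty,1)<1$.*

*Proof.* See Appendix A.5.

**Example 2** (Standard families). Part b) covers the Gaussian copulas with $|\rho|<1$ and the Frank and Plackett copulas.

The Clayton and Galambos copulas with $\theta>0$ have a tail with $b(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$. The Gumbel and Joe copulas with $\theta>1$ have a tail with $b(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$. In each case $b(1,\infty)=1$, so $q^*(C)=\infty$.

For the $t$-copula with $|\rho|<1$, take $T_u=(0,u/2]\cup[1-u/2,1)$. On the $t_\nu$ scale, the conditional density of $X_1$ given $X_0$ is at most a constant times $1/|X_0|$. The quantiles are regularly varying, so the $\limsup$ in part a) is $O(w^{-1/\nu})$. Again $q^*(C)=\infty$.

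The Clayton, Gumbel and $t$ Markov chains are geometrically ergodic (Chen et al., 2009), so fast mixing does not imply Condition 1. Moreover, the Clayton density lies between constant multiples of $\min(u,v)^\theta$ and $1/\max(u,v)$. Hence part b) fails for every $r<2$.

**Example 3** (Tail dependence coefficients do not decide the question). Mix the Clayton copula with the independence copula, giving the latter weight $\delta\in(0,1)$. Condition 1 holds with $L=1$ and $M=1/\delta$, so Proposition 1 c) applies. The lower tail dependence coefficient $(1-\delta)2^{-1/\theta}$ can be any number in $(0,1)$.

Conversely, consider the Archimedean copula with Laplace transform $\psi(s)=\prod_{j\ge1}(1+s/t_j)^{-1}$, where $t_j\ge2^j$. It has no lower or upper tail dependence, since $\psi(2s)/\psi(s)\to0$ as $s\to\infty$ and $\psi'(0)$ is finite. The product of the first $k$ factors gives a copula with the lower tail dependence function of the Clayton copula with $\theta=1/k$. By the proof of Proposition 4 a), that copula violates (3) with $L=M=k$ at some point. The violation is strict, so it persists if the later $t_j$ are large enough. Choosing the $t_j$ inductively gives a violation for every $k$, and hence $q^*(C)=\infty$.

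### 2.4. Simplified D-vines

If $K$ is a simplified MAG D-vine, then (1) takes the nested form

$$V_t=h_1\big(h_2(\cdots h_q(\varepsilon_t;\varepsilon_{t-q})\cdots;\varepsilon_{t-2});\varepsilon_{t-1}\big). \tag{4}$$

Each $h_j$ is the conditional quantile function of a bivariate copula, which may be singular.

**Proposition 5** (Simplifying assumption).

*a) If $\mu\ge\delta\,\pi\otimes\pi$ for some $\delta>0$, then a process of the form (4) realizes $C$.*

*b) There is a bivariate copula that satisfies the assumptions of Proposition 1 c) but is realized by no process of the form (4), of any order.*

*Proof.* See Appendix A.6.

## 3. Discussion

For absolutely continuous copulas, finite dependence imposes exactly one restriction on consecutive observations, namely (2). Under the diagonal assumption, the moving aggregate construction imposes no further one.

This puts the findings of Pappert and Joe (2026) in context. Neither a higher order nor another finitely dependent construction can give a tail dependent Clayton, Gumbel or $t$ copula at lag one. For these copulas an autoregressive component, or some other source of infinite dependence range, is necessary. Tail dependence itself is compatible with finite dependence, as Example 3 shows.

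Several questions remain open. We do not characterize the copulas attainable at a fixed order, and we have not optimized the factor $224$. The MAG process of Proposition 1 c) may have an order much larger than $q^*(C)$, and we make no claim about its invertibility. We also do not know whether Condition 1 suffices for singular copulas, or whether Proposition 4 b) holds for $r=2$.

## References

Aaronson, J., Gilat, D., Keane, M., de Valk, V., 1989. An algebraic construction of a class of one-dependent processes. Ann. Probab. 17, 128–143.

Basrak, B., Segers, J., 2009. Regularly varying multivariate time series. Stochastic Process. Appl. 119, 1055–1080.

Burton, R.M., Goulet, M., Meester, R., 1993. On 1-dependent processes and $k$-block factors. Ann. Probab. 21, 2157–2168.

Chandgotia, N., Thorat, A., 2026. Finitely dependent processes on subshifts. arXiv:2605.02226.

Chen, X., Fan, Y., 2006. Estimation of copula-based semiparametric time series models. J. Econometrics 130, 307–335.

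Chen, X., Wu, W.B., Yi, Y., 2009. Efficient estimation of copula-based semiparametric Markov models. Ann. Statist. 37, 4214–4253.

Darsow, W.F., Nguyen, B., Olsen, E.T., 1992. Copulas and Markov processes. Illinois J. Math. 36, 600–642.

Embrechts, P., Hofert, M., Wang, R., 2016. Bernoulli and tail-dependence compatibility. Ann. Appl. Probab. 26, 1636–1658.

Gandolfi, A., Keane, M., de Valk, V., 1989. Extremal two-correlations of two-valued stationary one-dependent processes. Probab. Theory Related Fields 80, 475–480.

Holroyd, A.E., Liggett, T.M., 2016. Finitely dependent coloring. Forum Math. Pi 4, e9. (Numbering as in arXiv:1403.2448.)

Holroyd, A.E., Schramm, O., Wilson, D.B., 2017. Finitary coloring. Ann. Probab. 45, 2867–2898.

Ibragimov, I.A., Linnik, Yu.V., 1971. Independent and Stationary Sequences of Random Variables. Wolters-Noordhoff.

Joe, H., 2014. Dependence Modeling with Copulas. CRC Press.

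Karlin, S., 1968. Total Positivity, Vol. I. Stanford University Press.

Kieffer, J.C., 1980. On coding a stationary process to achieve a given marginal distribution. Ann. Probab. 8, 131–141.

Lovász, L., 2021. Flows on measurable spaces. Geom. Funct. Anal. 31, 402–437.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer.

Pappert, S., 2024. Moving aggregate modified autoregressive copula-based time series models (MAGMAR-copulas). arXiv:2402.01491.

Pappert, S., Joe, H., 2026. Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

Rosenblatt, M., 1952. Remarks on a multivariate transformation. Ann. Math. Statist. 23, 470–472.

Sinclair, A., 1992. Improved bounds for mixing rates of Markov chains and multicommodity flow. Combin. Probab. Comput. 1, 351–370.

## Appendix A. Proofs

The constructions run a Markov chain and, at random times, use a route to make it forget its past. The transition law of the chain is adjusted so that it compensates exactly for these interruptions.

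### A.1. Auxiliary results

Call a probability measure on $S\times S$ *routable* if it is the law of the endpoints of some route. We use two rules.

- **(R1)** A probability measure that is at most a constant multiple of a routable one is routable. To see this, reweight the route by the density of its endpoints.
- **(R2)** If $(X_0,\dots,X_k)$ is a random sequence and every $(X_{i-1},X_i)$ has a routable law, then so has $(X_0,X_k)$. To see this, insert between $X_{i-1}$ and $X_i$ a route drawn conditionally on its endpoints.

The first lemma is a max-flow min-cut theorem; compare Lovász (2021).

**Lemma 1.** *Assume Condition 1, and let $\lambda,\lambda'\le M'\pi$ be probability measures. Then some coupling of $\lambda$ and $\lambda'$ is routable.*

*Proof.* Put $N=MM'^2$. For all Borel sets $A_0,\dots,A_L$, (2) gives

$$\lambda(A_0)-\lambda'(A_L)\le\lambda(A_0)\lambda'(A_L^c)\le N\sum_{i=1}^L\mu(A_{i-1}\times A_i^c). \tag{A.1}$$

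Consider tuples of measures $(\nu_1,\dots,\nu_L)$ with $0\le\nu_i\le N\mu$. Their densities form a convex, weakly compact subset of $L^2(\mu)^L$. Let $\nu_i^{(1)}$ and $\nu_i^{(2)}$ be the marginals of $\nu_i$, and set $\nu_0=\nu_{L+1}=0$. The map

$$(\nu_i)_{i=1}^L\mapsto\big(\nu_{i+1}^{(1)}-\nu_i^{(2)}\big)_{i=0}^L$$

is linear and bounded into $L^2(\pi)^{L+1}$. The image of our set is therefore closed and convex.

Suppose that this image does not contain $(\lambda,0,\dots,0,-\lambda')$. By separation there are $g_0,\dots,g_L\in L^2(\pi)$ with

$$\int g_0\,d\lambda-\int g_L\,d\lambda'>\sup_\nu\sum_{i=1}^L\int\{g_{i-1}(x)-g_i(y)\}\,d\nu_i=N\sum_{i=1}^L\int\{g_{i-1}(x)-g_i(y)\}^+d\mu .$$

Taking $A_i=\{g_i>s\}$ in (A.1) and integrating over $s\in\mathbb R$ gives the opposite inequality.

Hence there are probability measures $\nu_i\le N\mu$ with matching marginals that start at $\lambda$ and end at $\lambda'$. The Markov chain with these step laws is the required route. ∎

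Now suppose that a route of length $L$ and load $M$ with $(Z_0,Z_L)\sim\pi\otimes\pi$ is given. A *bridge* from $x$ to $y$ is a path drawn from its conditional law given $(Z_0,Z_L)=(x,y)$. For $f,g\in L^\infty(\pi)$, define a signed measure on $S\times S$ by

$$Q(f,g)=\sum_{i=1}^LE\big[f(Z_0)g(Z_L)\mathbf 1\{(Z_{i-1},Z_i)\in\cdot\,\}\big].$$

It is bilinear, and $|Q(f,g)|\le LM\|f\|_\infty\|g\|_\infty\,\mu$.

If $f$ and $g$ are probability densities, $Q(f,g)$ is the sum of the step laws of a bridge between independent points with laws $f\pi$ and $g\pi$. It then has mass $L$, and its first marginal minus its second telescopes to $(f-g)\pi$.

**Lemma 2.** *Let $g\le M'$ be a probability density with respect to $\pi$, and let $\iota\le M'\mu$ be a probability measure with equal marginals. Let $\theta_1,\theta_2,\theta_3\ge0$ satisfy*

$$LM\theta_1\le\tfrac18,\qquad 4LMM'\theta_2+M'\theta_3\le\tfrac18,$$

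*and put $\theta_0=1-L\theta_1-2L\theta_2-\theta_3$. Then there are a probability density $f\le2$ and a probability measure $D\le2\mu$, with both marginals equal to $f\pi$, such that*

$$\mu=\theta_0D+\theta_1Q(f,f)+\theta_2\{Q(g,f)+Q(f,g)\}+\theta_3\iota. \tag{A.2}$$

*Proof.* Since $M,M'\ge1$, we have $\theta_0\ge3/4$. Let $\mathcal P$ be the closed subset of $L^\infty(\pi)$ consisting of the probability densities bounded by $2$. For $f\in\mathcal P$, let $D_f$ be the signed measure that solves (A.2).

The last three terms of (A.2) are non-negative, and their sum is at most $\frac58\mu$. Thus $0\le D_f\le\frac43\mu$. The measure $D_f$ has mass one and equal marginals, so their density $\Phi(f)$ lies in $\mathcal P$. By bilinearity,

$$\|\Phi(f)-\Phi(f')\|_\infty\le\tfrac43(4LM\theta_1+2LMM'\theta_2)\|f-f'\|_\infty\le\tfrac34\|f-f'\|_\infty .$$

Take $f$ to be the fixed point of $\Phi$, and $D=D_f$. ∎

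The last lemma supplies the times at which the chain forgets. It rests on Theorem 1 of Holroyd and Liggett (2016): *there is a stationary $1$-dependent process with values in $\{1,2,3,4\}$ whose neighboring values differ almost surely.* Passing from colorings to well-spaced sets follows that paper and Holroyd et al. (2017). We need the range of dependence to be linear in the spacing.

**Lemma 3.** *For every $N\in\{1,2,4,8,\dots\}$ there is a stationary, $10N$-dependent random set $\Xi\subset\mathbb Z$ in which the distances between consecutive points all lie in $[N,2N)$.*

*Proof.* Start from the coloring. Go through the four colors in turn, and select each site of the current color that has no selected neighbor. Whether a site is selected depends only on the colors within distance $3$. The selected set $J$ is therefore stationary and $7$-dependent, and its gaps are $2$ or $3$.

For $N=1$ take $\Xi=\mathbb Z$. Given $\Xi$ for some $N$, number its points in increasing order, with index $0$ for the first non-negative point. Let $\Xi'$ consist of the points whose index lies in an independent copy of $J$. This set is stationary because $J$ is, and its gaps lie in $[2N,6N)$.

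At least eight points of $\Xi$ lie in $(0,16N]$. Given $\Xi$, the selections on $(-\infty,0]$ and on $(16N,\infty)$ are therefore independent. Counted from the inner ends of these half-lines, they have laws that do not depend on $\Xi$. The two parts of $\Xi$ are also independent, so $\Xi'$ is $16N$-dependent.

Finally, add a point at $t$ whenever $t-2N\in\Xi'$ and $\Xi'\cap(t-2N,t+2N)=\emptyset$. The resulting set has gaps in $[2N,4N)$ and is $20N$-dependent. This completes the induction. ∎

### A.2. Proof of Proposition 1

Part b) uses Proposition 2, which is proved independently in A.3.

**a)** Put $Z_t=(V_t,\dots,V_{t+p-1})$ and $L=q+p$. Each $(Z_{i-1},Z_i)$ has law $\mu$, and $Z_0$ and $Z_L$ are independent. If $Z_0\in A_0$ and $Z_L\notin A_L$, then $Z_{i-1}\in A_{i-1}$ and $Z_i\notin A_i$ for some $i$. The union bound gives (2) with $M=1$.

**b)** By Proposition 2 it is enough to show that $\pi\otimes\pi$ is routable. We first find some routable product measure. The argument is modeled on the existence of small sets (Meyn and Tweedie, 1993, Sect. 5.2).

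The stationary Markov chain with step law $\mu$ gives a route $(Z_0,\dots,Z_p)$ of load one. Since $C$ is absolutely continuous, $(Z_0,Z_p)$ has a Lebesgue density $w$ on $S\times S$. Choose $\delta>0$ such that $G=\{w\ge\delta\}$ has positive measure. By (R1), every law that is carried by $G$ and has a bounded Lebesgue density is routable.

By the Lebesgue density theorem, there are cubes $H,J\subset S$ such that $G$ fills at least $99\%$ of $H\times J$. Let $H'$ be the set of $x\in H$ whose section of $G$ fills at least $90\%$ of $J$, and define $J'\subset J$ symmetrically. Then $|H'|\ge0.9|H|$ and $|J'|\ge0.9|J|$.

Let $\lambda_H$ and $\lambda_J$ be the uniform laws on $H'$ and $J'$. Both marginals of $w$ are $\pi$, so the Lebesgue density of $\pi$ is bounded away from zero on $H'\cup J'$. Thus $\lambda_H$ and $\lambda_J$ are at most constant multiples of $\pi$. Lemma 1 gives a routable coupling $\gamma$ with first marginal $\lambda_J$ and second marginal $\lambda_H$. For all $x\in H'$ and $y'\in J'$,

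$$\gamma\{(y,x'):(x,y)\in G,\ (x',y')\in G\}\ge1-\tfrac19-\tfrac19>\tfrac12 .$$

Draw $(X,Y')\sim\lambda_H\otimes\lambda_J$, and then draw $(Y,X')$ from $\gamma$ conditioned on the displayed set with $x=X$ and $y'=Y'$. The law of $(X,Y,X',Y')$ is at most $2\,\lambda_H\otimes\gamma\otimes\lambda_J$. The pairs $(X,Y)$ and $(X',Y')$ therefore have bounded densities carried by $G$, and the law of $(Y,X')$ is at most $2\gamma$. By (R1) and (R2), $\lambda_H\otimes\lambda_J$ is routable.

Lemma 1 also gives routable couplings of $(\pi,\lambda_H)$ and of $(\lambda_J,\pi)$. Use them, with independent randomizations, to attach a point before $X$ and a point after $Y'$. These two points are independent and have law $\pi$. By (R2), $\pi\otimes\pi$ is routable.

**c)** Fix a route for $\pi\otimes\pi$, of length $L$ and load $M$. Let $\iota$ be the uniform law on $I^{p+1}$, viewed as a law on $S\times S$. By assumption, $\iota\le M'\mu$ for some $M'$. Both marginals of $\iota$ equal the uniform law on $I^p$, which is thus of the form $g\pi$ with $g\le M'$. Choose $n\ge2L+p$ with

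$$(4LMM'+M'p)/n\le1/16 .$$

*The schedule.* Let $d=2n+p$, and call a time $t$ marked if $\varepsilon_{t-d}\le\eta$. Call the interval $[s,s+n)$ a *segment* if, for some $0\le k<k_0$, the time $s-kn$ is marked and $(s-kn,s+n)$ contains no marked time. Segments are disjoint.

A time $t$ is covered by a segment if there is a mark in $(t-k_0n,t]$ and none in $(t,t+n)$. It is therefore uncovered with probability at most $(1-\eta)^{k_0n}+n\eta$. Choose $\eta$ and then $k_0$ so that this is at most $1/(16M')$.

Let $\theta_2\le1/n$ be the probability that a segment starts at $0$. Let $\theta_3=1-(n-p)\theta_2$, the probability that $\{0,\dots,p\}$ is not contained in a segment. Then $\theta_3\le1/(16M')+p/n$. Lemma 2 applies with $\theta_1=0$ and $\theta_0=(n-p-2L)\theta_2$, and it provides $f$ and $D$.

*The law of a segment.* Form a path of $n-p$ steps in $S$ from three parts:

1. a bridge between independent points with laws $g\pi$ and $f\pi$;
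2. $n-p-2L$ steps of the Markov chain with step law $D$;
3. a bridge to an independent point with law $g\pi$.

Replace this path by the Markov chain with the same step laws. Each step law is at most a constant multiple of $\mu$, so it is the law of two overlapping blocks of an absolutely continuous $(p+1)$-vector. The chain therefore consists of the blocks of an absolutely continuous vector $(Y_1,\dots,Y_n)$. The first $p$ coordinates of this vector are uniform on $I^p$, and so are the last $p$.

*The process.* On each segment, generate a copy of $(Y_1,\dots,Y_n)$ by successive conditional quantiles (Rosenblatt, 1952), using $\varepsilon_t$ as the quantile level at time $t$. Choose all versions of the conditional laws to be absolutely continuous. At an uncovered time $t$, let $V_t$ be the $\varepsilon_t$-quantile of the uniform law on $I$.

Whether $t$ is covered, and at which position of its segment, is determined by the marks in $(t-k_0n,t+n)$. By the choice of $d$, this information for $t=0,\dots,p$ depends only on innovations $\varepsilon_r$ with $r\le-n$. Given it, $V_0,\dots,V_p$ are computed from the $\varepsilon_r$ with $-n<r\le p$, which are independent of it.

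If $\{0,\dots,p\}$ lies in a segment, the two blocks of $(V_0,\dots,V_p)$ thus have the corresponding step law. Otherwise the window consists of at most $p$ final values of one segment, uncovered values, and at most $p$ initial values of another segment. In that case the law is $\iota$. The unconditional law is the right side of (A.2), which equals $\mu$. Hence $\{V_t\}$ realizes $C$.

Finally, $V_t=h(\varepsilon_t,\dots,\varepsilon_{t-q})$ with $q=k_0n+d$. In its first argument, $h$ is the quantile function of an absolutely continuous law determined by the other arguments. Since $V_t$ is uniform, the law $K$ of $(V_t,\varepsilon_{t-1},\dots,\varepsilon_{t-q})$ is an absolutely continuous copula with conditional quantile function $h$. ∎

### A.3. Proof of Proposition 2

The blocks in part a) of A.2 form a route of length $q+p$ and load one with independent endpoints. This proves the lower bound.

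For the upper bound, take a route for $\pi\otimes\pi$ of length $L$ and load $M$. Let $N$ be the power of two in $[8LM,16LM)$, and take $\Xi$ from Lemma 3. Apply Lemma 2 with $\theta_1=P(0\in\Xi)\le1/N$, $\theta_2=\theta_3=0$, $g=1$ and $\iota=\mu$. This gives $f$ and $D$.

At the points $s\in\Xi$, let the $Z_s$ be independent with law $f\pi$. Between consecutive points $s<t$ of $\Xi$, run the Markov chain with step law $D$ from $Z_s$ until time $t-L$. Then insert a bridge from $Z_{t-L}$ to $Z_t$. Draw $Z_s$, and the randomness for the gap that follows it, from the $s$-th variable of an i.i.d. sequence independent of $\Xi$. The process $\{Z_r\}$ is stationary.

Given $\Xi$, the points $Z_{t-L}$ and $Z_t$ are independent with law $f\pi$. For each $i\le L$, the step from time $0$ to time $1$ is the $i$-th step of a bridge with probability $\theta_1$. If it belongs to no bridge, it has law $D$. Therefore

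$$(Z_0,Z_1)\sim\theta_0D+\theta_1Q(f,f)=\mu .$$

In particular, consecutive blocks overlap almost surely, and the first coordinates $V_r$ of the $Z_r$ realize $C$.

Each $Z_r$ depends only on $\Xi$ and the i.i.d. variables in $(r-2N,r+2N)$. Since $\Xi$ is $10N$-dependent, $\{V_r\}$ is $14N$-dependent. As $14N<224LM$, taking the infimum over routes completes the proof. ∎

### A.4. Proof of Proposition 3

The inequalities (3) are (2) for $A_i=(0,u_i]$ and for $A_i=(u_i,1)$. By Proposition 1, it remains to deduce Condition 1 from (3).

The assumptions are preserved by the reflection $(x,y)\mapsto(1-x,1-y)$ and by the transposition $(x,y)\mapsto(y,x)$. Let $P_k(x,\cdot)$ be the $k$-step transition law of the Markov chain with copula $C$, and let $c_k$ be its density. Compositions of TP2 kernels are TP2 (Karlin, 1968), and a TP2 law is stochastically increasing in both directions. Null sets of points are ignored throughout. Write $\bar x=\min(x,1-x)$.

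*Step 1: long jumps are spread out.* We claim that

$$P_k(x,B^c)\ge\tfrac12P_k(x,(v,1))\qquad\text{if }x\le v/4\text{ and }|B|\le v/4. \tag{A.3}$$

Let $G(y)=\int_x^1c_k(x',y)\,dx'$. The function $1-G$ is non-increasing and has integral $x$, so $G(y)\ge1/2$ for $y\ge2x$. Integrating the TP2 inequality over $x'>x$ gives $c_k(x,y')G(y)\le c_k(x,y)G(y')$ for $y<y'$. Hence

$$c_k(x,y')\le2c_k(x,y)\qquad\text{for }2x\le y<y'.$$

The set $[v/2,v]\setminus B$ has measure at least $|B|$. Its $P_k(x,\cdot)$-probability is therefore at least half that of $B\cap(v,1)$. Adding the probability of $B^c\cap(v,1)$ gives (A.3).

*Step 2: thresholds.* Put $F(u,v)=u-C(u,v)$ and $\epsilon=1/(2LM)$. The function $F$ is non-decreasing in $u$ and non-increasing in $v$. By stochastic monotonicity,

$$P_1(x,(v,1))\ge F(u,v)/u\qquad\text{for }x\ge u. \tag{A.4}$$

Equal arguments in (3) give $F(u,u)\ge\epsilon u$ for $u\le1/2$.

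For $0<a\le1/2$, set $u_0=a$ and let $u_i$ be the largest $v\le1/2$ with $F(u_{i-1},v)\ge\epsilon a$. This sequence is non-decreasing. If $u_L<1/2$, then $F(u_{i-1},u_i)=\epsilon a$ for all $i$, and (3) gives $a/2<ML\epsilon a=a/2$, which is impossible. Hence

$$a=u_0\le\dots\le u_L=\tfrac12,\qquad F(u_{i-1},u_i)\ge\epsilon a. \tag{A.5}$$

*Step 3: growth by a fixed factor.* We claim that, for some $\kappa>0$,

$$P_L(x,B^c)\ge\kappa\qquad\text{if }|B|\le\min(64\bar x,\tfrac12). \tag{A.6}$$

For $x\le1/512$, put $v=256x$. Take (A.5) with $a=x$ and set $w_i=\min(u_i,v)$. Then $F(w_{i-1},w_i)\ge\epsilon x$ for all $i$, by (A.5) or by $F(v,v)\ge\epsilon v$. Repeated use of (A.4) gives $P_L(x,(v,1))\ge(\epsilon/256)^L$, and (A.3) yields (A.6).

The case $x\ge511/512$ follows by reflection. For the remaining $x$, use that $c_L$ is bounded away from zero on $[1/512,511/512]^2$.

*Step 4: growth along the thresholds.* Let $L'=8L^2+1$, take Borel sets $A_0,\dots,A_{L'}$, and put $\sigma=\sum_{i=1}^{L'}\mu(A_{i-1}\times A_i^c)$. By the union bound,

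$$\int_{A_j}P_{k-j}(x,A_k^c)\,dx\le\sigma\qquad\text{for }j<k. \tag{A.7}$$

Let $a=|A_0|/2$ and $\epsilon'=\min(\epsilon/2,\kappa/8)$, and suppose that $\sigma<\epsilon'a$.

Merge the sequences (A.5) for $C$ and for its reflection into one non-decreasing sequence from $a$ to $1/2$, with at most $2L$ steps. By monotonicity, consecutive terms $u\le v$ satisfy $F(u,v)\ge\epsilon a$ for both copulas. We claim that if $|A_j|\ge u/4$, then one of $A_{j+L}$, $A_{j+L+1}$ and $A_{j+2L}$ has measure at least $v/4$.

Suppose not. The points of $A_j$ with $\bar x\ge u/16$ have measure at least $u/8$. If $|A_{j+L}|\le4u$, then (A.6) and (A.7) give $\sigma\ge\kappa u/8\ge\epsilon'a$, a contradiction. So $|A_{j+L}|>4u$, and the points of $A_{j+L}$ with $\bar x\ge u$ have measure at least $2u$. For such a point there are two cases.

- If $\bar x\le v/4$, then (A.3) and (A.4), or their reflections, give $P_1(x,A_{j+L+1}^c)\ge\epsilon a/(2u)$.
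- If $\bar x>v/4$, then (A.6) gives $P_L(x,A_{j+2L}^c)\ge\kappa$.

Now (A.7) yields $2\sigma\ge\min(\epsilon a,2\kappa u)\ge2\epsilon'a$, again a contradiction. This proves the claim. By induction, $|A_j|\ge1/8$ for some $j\le4L^2$.

*Step 5: conclusion.* Apply Step 4 to the transposed copula and the sets $A_{L'}^c,\dots,A_0^c$, decreasing $\epsilon'$ if necessary. If $\sigma<\epsilon'|A_{L'}^c|/2$, then $|A_k^c|\ge1/8$ for some $k>4L^2$.

If both smallness assumptions on $\sigma$ hold, then $A_j$ and $A_k^c$ each meet $[1/32,31/32]$ in measure at least $1/16$. The densities $c_1,\dots,c_{L'}$ are bounded away from zero on the corresponding square. So (A.7) gives $\sigma\ge m$ for a constant $m>0$ that does not depend on the sets. In every case,

$$\sigma\ge\min(\epsilon'/2,m)\,|A_0|\,|A_{L'}^c|,$$

which is Condition 1. ∎

### A.5. Proof of Proposition 4

**a)** Suppose Condition 1 holds, and let $\eta=1/(2LM)$. Starting from $w_0=1$, choose $w_1,\dots,w_L$ successively so that

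$$\limsup_{u\to0}\ \mu(T_{w_{i-1}u}\times T_{w_iu}^c)/u\le\eta .$$

Take $A_i=T_{w_iu}$ in (2), divide by $u$ and let $u\to0$. This gives $1\le ML\eta=1/2$, a contradiction. By Proposition 1 a), $q^*(C)=\infty$.

For $T_u=(0,u]$, the ratio in the statement tends to $1-b(1,w)$. The other cases follow by reflection and time reversal, neither of which changes $q^*$. For regularly varying processes, this obstruction is closely related to the time-change formula of Basrak and Segers (2009).

**b)** Put $\beta=1/(r-1)<1$ and $\gamma=(2\|c\|_r)^{-(1+\beta)/(1-\beta)}\le1$. Two applications of Hölder's inequality give, for some $m>0$,

$$m(|A||B|)^{1+1/s}\le\mu(A\times B)\le\|c\|_r(|A||B|)^{1/(1+\beta)}. \tag{A.8}$$

Choose $k$ with $\beta^k(1+1/s)\le1$, and let $L=2k+1$. Given $A_0,\dots,A_L$, put $a=|A_0|$ and $a'=|A_L^c|$, and let $\sigma$ be the sum in (2). If $2\sigma\ge\gamma\min(a,a')$, then $\sigma\ge\gamma aa'/2$. Assume the contrary.

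Whenever $|A_{i-1}|\ge2\sigma$, we have $\mu(A_{i-1}\times A_i)\ge|A_{i-1}|/2$. The upper bound in (A.8) then gives

$$|A_i|/\gamma\ge(|A_{i-1}|/\gamma)^\beta .$$

By induction, $|A_i|\ge\gamma a^{\beta^i}\ge2\sigma$ for all $i$. The same argument, run backwards on the complements, gives $|A_{k+1}^c|\ge\gamma(a')^{\beta^k}$. By the lower bound in (A.8),

$$\sigma\ge\mu(A_k\times A_{k+1}^c)\ge m\gamma^{2+2/s}aa' .$$

Condition 1 holds, and Proposition 1 b) applies.

**c)** Necessity follows from a). For sufficiency, write $C(u,v)=e^{-\ell(x,y)}$, where $x=-\log u$, $y=-\log v$ and $\ell(x,y)=x+y-b(x,y)$.

The function $b$ is concave and homogeneous, and it vanishes on the axes. The one-sided partial derivatives of $\ell$ therefore satisfy

$$\ell_x\ge\alpha_1:=1-b(1,\infty),\qquad \ell_y\ge\alpha_2:=1-b(\infty,1),$$

and $\ell_x$ is non-increasing in $y$.

The conditional distribution function $\partial_uC=(C/u)\,\ell_x$ is thus a product of two non-decreasing functions of $v$. Since $C\ge uv$, the first factor has derivative $C\ell_y/(uv)\ge\alpha_2$. The product therefore grows at rate at least $\alpha_1\alpha_2$, which means that $\mu\ge\alpha_1\alpha_2\,\pi\otimes\pi$. A single step between independent points is a route of load $1/(\alpha_1\alpha_2)$, and Proposition 2 applies. ∎

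### A.6. Proof of Proposition 5

**a)** We may assume $\delta<1$. Write $\mu=(1-\delta)D+\delta\,\pi\otimes\pi$, where $D$ has uniform marginals. For large $q$ there is an $\eta\in(0,1)$ with

$$(1-\eta)\{1-(1-\eta)^{q-2}\}=1-\delta .$$

Let a uniform variable $e$ encode three independent objects: a coin with success probability $\eta$, a Markov chain $(Y_1,\dots,Y_{q-1})$ with step law $D$, and a uniform variable $Y_q$.

Put $h_q(s;e)=Y_q(e)$. For $j<q$, put $h_j(s;e)=Y_j(e)$ if the coin succeeds, and $h_j(s;e)=s$ otherwise. Each $h_j$ is non-decreasing in $s$ and maps two independent uniform variables to a uniform one. It is therefore the conditional quantile function of a copula.

In (4) we then have $V_t=Y_j(\varepsilon_{t-j})$, where $j$ is the smallest lag in $\{1,\dots,q-1\}$ with a success, and $j=q$ if there is none. Condition on the coins. If $j\le q-2$ and the coin of $\varepsilon_t$ fails, then $(V_t,V_{t+1})\sim D$. This event has probability $1-\delta$. In all other cases $V_t$ and $V_{t+1}$ are independent and uniform. Hence $(V_t,V_{t+1})\sim\mu$.

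**b)** Split $(0,1)$ into consecutive cells $1,\dots,5$ of lengths $\frac13,\frac16,\frac16,\frac16,\frac16$. Let $C$ spread mass $1/6$ uniformly over each of the six rectangles given by the transitions

$$1\to1,\qquad 1\to5\to3\to2\to4\to1 .$$

The density is constant and positive on the square of cell $1$. The chain of cells is irreducible and aperiodic, so some $L$-step density is bounded away from zero. By the union bound, Condition 1 holds.

Suppose that (4) realizes $C$, and let $X_t$ be the cell of $V_t$. All statements below hold up to null sets. Let $j\ge0$ be the smallest lag such that $X_t$ depends on $\varepsilon_{t-j}$, and put $k=\max(j,1)$. By a *section* we mean $X_t$ as a function of $\varepsilon_{t-k}$, with the other innovations fixed.

The lags $1,\dots,k-1$ do not affect $X_t$, so they can be frozen at typical values. Every section then has the form $e\mapsto\varphi(h_k(s;e))$ for some $s$, with one fixed non-decreasing $\varphi$. Any two sections are therefore pointwise comparable. We show that this is impossible.

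*Case $j\ge1$.* Here $X_{t-1}$ does not depend on $\varepsilon_{t-j}$. A non-constant section requires $X_{t-1}=1$, so it takes the values $1$ and $5$. It is not comparable with the constant section $3$, which occurs when $X_{t-1}=5$.

*Case $j=0$.* Here $k=1$, and $X_{t-2}$ does not depend on $\varepsilon_{t-1}$. With positive probability $X_{t-1}$ is a non-constant function of $\varepsilon_{t-1}$, and it then takes the values $1$ and $5$. The corresponding section of $X_t$ takes the value $3$ and at least one of the values $1$ and $5$.

The constant sections $2$ and $4$ also occur, namely when $X_{t-2}=5$ and when $X_{t-2}=3$. A section that takes the values $1$ and $3$ is not comparable with $2$. A section that takes the values $3$ and $5$ is not comparable with $4$. Both cases give a contradiction. ∎
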